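# Repaying Mismatches: Gap-Free Dynamic Matching Bandits for Two-Sided Online Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When profiles in a two-sided market evolve, the agent-optimal stable matching changes by passing through ties. Near a tie, an error that is harmless to one agent can be costly to another. Existing guarantees therefore assume a preference gap, assume stochastic contexts, or weaken the benchmark. We keep the exact benchmark and allow any context sequence fixed in advance, assuming only that each match has a random intercept with bounded density. Even if a single profile moves at constant speed, every policy must mismatch $\Omega(T^{2/3})$ rounds. We show that these mismatches can be repaid. Our algorithm re-examines past rounds and later plays the matchings that they should have received. Its regret is $\tilde O(\min\{\sqrt{\ell T},T^{2/3}\})$, where $\ell\ge1$ bounds the length of a curve through the contexts, and both exponents are optimal. For arbitrary sequences, the minimax exponent is below $2/3$ for every fixed market size and dimension, and tends to $2/3$ as they grow. If both sides of the market must be protected, the minimax rate for bounded $\ell$ is $\tilde\Theta(\sqrt T)$ when the priorities are acyclic in the sense of Ergin, and $\tilde\Theta(T^{2/3})$ otherwise.

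**Keywords:** Dynamic matching, Contextual bandits, Deferred acceptance, Acyclic priorities, Regret analysis

## 1. Introduction

A job platform learns what companies value while applicants keep acquiring skills. Li et al. (2022) formalized this as the Dynamic Matching Problem (DMP). Each company scores applicants by an unknown linear function of their profiles, and the platform competes with the agent-optimal stable matching of each round. They proved logarithmic regret under a uniform gap between each company's optimal partner and all worse applicants.

Their motivating example has no such gap. In it, one profile rotates until it overtakes another, so the scores pass through a tie. Their simulations show a bump in regret, which they attribute in part to the missing gap, followed by a decline. This raises two questions. How large must the bump be? Can a platform bring the regret down again deliberately?

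Consider three companies. Company 1 has top priority and chooses between applicants $a$ and $b$. Company 2 wants $a$, and company 3 wants $b$. Applicant $a$ improves steadily and at an unknown time becomes the favorite of company 1. Each early trial of this match costs company 2 a constant, while each round of delay costs company 3 a constant. With $n$ trials, the crossing is located to within $T/\sqrt n$ rounds. So about $T^{2/3}$ rounds will be wrong.

After the crossing, however, data on the new match are free. The platform can discover how many trials were premature and replay the old matching that many times. This returns to company 2 what company 3 gained, at little cost to company 1, which is still nearly indifferent. We turn this observation into a theory for general markets.

### 1.1. Major Contributions

1. **Repayment.** We give a polynomial-time algorithm with regret $\tilde O(\min\{\sqrt{\ell T},T^{2/3}\})$ for all priorities (Theorem 6.1). The contexts may visit the curve of length $\ell$ in any order. This covers slow drift, rotation at any speed, and finitely many profile updates.
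2. **Optimality.** A bump of height $T^{2/3}$ is unavoidable, and the exponents of $\ell$ and $T$ cannot be improved (Theorem 6.3).
3. **Arbitrary sequences.** The exponent $2/3$ is the limit over market sizes and dimensions, but is never attained (Corollary 6.1).
4. **A dichotomy.** Square-root regret for both companies and applicants is possible exactly when the priorities are acyclic (Theorem 6.4).

### 1.2. Related Work

**Matching in Two-Sided Markets.** Liu et al. (2020) introduced agent-optimal regret, and Kong and Li (2023) proved logarithmic bounds for general decentralized markets. Without a gap, worst-case regret is linear even in static markets (Liu et al. 2020), which led Lin et al. (2024) to approximate benchmarks. Xu et al. (2026) determine how exploration costs can be divided in static serial dictatorships. Muthirayan et al. (2023) and Ghosh et al. (2024) treat changing means without contexts, and Parikh et al. (2024) treat finitely many latent environments.

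The closest work is Lin et al. (2026). For i.i.d. contexts under a margin condition, they prove the minimax rate $\tilde\Theta(T^{2/3})$. For adversarial contexts, they replace the benchmark by an approximation in rounds with small gaps. We obtain rates below $T^{2/3}$ against the exact benchmark for nonstochastic contexts. In exchange, our intercepts are random and our contexts cannot depend on their realization, so their lower bound does not apply.

Random intercepts are a form of smoothed analysis (Spielman and Teng 2004). Our criterion is stronger than signed Bayesian regret (Li et al. 2024), because a gain in one realization cannot offset a loss in another.

**Bandit Exploration Strategy.** We use the confidence sets of Abbasi-Yadkori et al. (2011). Like Lin et al. (2026), we force exploration when a width exceeds a threshold. The pigeonhole step of Lemma B.2 adapts the eluder argument of Russo and Van Roy (2013). Lemma C.2 is in the spirit of the multiscale embeddings of Assouad (1983).

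**Notations.** Write $[n]=\{1,\dots,n\}$ and $z^+=\max(z,0)$. The symbol $\tilde O$ hides a polynomial in $\log T$ and the parameters $N,K,d,L,\sigma$ defined below.

## 2. Dynamic Matching Problem

### 2.1. Environment

There are $N$ agents (companies) and $K$ arms (applicants), with $2\le N\le K$. Arm $j$ has a known, fixed, strict priority order $>_j$ over agents. At time $t$ it has a context $x_j(t)\in\mathbb R^d$. Agent $i$ ranks arms by the score
$$\mu_{ij}(t)=\alpha_{ij}+\theta_i^\top x_j(t),\qquad |\alpha_{ij}|\le1,\quad \|\theta_i\|_2\le1,\quad\|x_j(t)\|_2\le1 .$$
Both $\alpha$ and $\theta$ are unknown. This is the linear DMP with the arm's identity appended to its context.

Let $P(t)$ be the agents' true rankings, and $P_{-i}(t)$ those of the agents other than $i$. Agent-proposing deferred acceptance (DA) on $P(t)$ gives the agent-optimal stable matching $\bar m_t$.

**Definition 2.1 (Length).** Let $\operatorname{dist}(s,t)=\max_j\|x_j(s)-x_j(t)\|_2$. For $\ell\ge1$, the contexts have *length at most $\ell$* if some ordering $t_1,\dots,t_T$ of $[T]$ satisfies $\sum_n\operatorname{dist}(t_n,t_{n+1})\le\ell$.

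**Definition 2.2 (Ergin 2002).** A *cycle* consists of distinct arms $a,b$ and distinct agents with $q'>_a p>_a q>_b q'$. Priorities without a cycle are *acyclic*.

### 2.2. Matching Protocol

In round $t$, the platform sees the contexts, plays a matching $m_t$, and observes a noisy score for each matched pair. An unmatched agent scores zero.

**Regret.** Define
$$R_i(T)=\sum_{t\le T}\big[\mu_{i,\bar m_t(i)}(t)-\mu_{i,m_t(i)}(t)\big],\qquad G(T)=\sum_i R_i(T)^+ .$$
The *social welfare gap* of Li et al. (2022) is $\sum_i|R_i(T)|$.

**Two-Sided Regret.** Give arm $j$ fixed utilities $v_j(i)\in(0,1]$ that represent $>_j$, with utility zero when unmatched. Let $R'_j(T)$ be its regret against the same benchmark $\bar m_t$, as in, for example, Zong et al. (2026). Put $G_2(T)=G(T)+\sum_jR'_j(T)^+$.

**Allocation Gap.** This compares how often each pair is matched:
$$\mathrm{AG}(T)=\sum_{i,j}\Big|\sum_{t\le T}\big(\mathbf 1\{m_t(i)=j\}-\mathbf 1\{\bar m_t(i)=j\}\big)\Big| .$$
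Note that $G_2\le G+\mathrm{AG}$.

## 3. Challenges and Resolutions

### 3.1. Pitfall: Counting Invalid Rankings

The usual analysis charges a constant for every round in which some agent may receive a suboptimal arm. By Theorem 6.3, every policy has $\Omega(T^{2/3})$ such rounds in expectation. A better bound must use the rounds in which an agent does better than its benchmark.

### 3.2. Challenge 1: Debts That Cannot Be Repaid

A premature match can be repaid only if it later becomes the benchmark. We therefore resolve doubt in favor of the arm with the widest interval, and reconsider only after that same match has produced more data. Rounds that expose an error then tend to be rounds in which it can be repaid. Lemma B.3 makes this precise.

### 3.3. Challenge 2: Ties That Never Produce Data

Under a cycle, an agent's ranking can change the partners of others without changing its own. The example of incapable exploration in Li et al. (2022), which goes back to Liu et al. (2020), is of this kind. Such a comparison is never learned for free. We avoid it by moving the agent's partner to the top of its list. This harms no agent but can harm arms, which explains the dichotomy.

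## 4. Repayment Matching Algorithm

The inputs are $T$, a threshold $\varepsilon_0\in(0,1]$, and a radius function $r(\cdot)$.

### 4.1. Intervals, Menus and Tickets

Each pair $(i,j)$ has its own ridge regression on $\phi_j(t)=(1,x_j(t))$, with design matrix
$$V_{ij}(t)=2I+\sum_{s<t:\,m_s(i)=j}\phi_j(s)\phi_j(s)^\top .$$
At time $t$, the interval for $\mu_{ij}(s)$ is centered at the ridge prediction. We call its radius the *width*:
$$w_{ij}(s|t)=\beta\|\phi_j(s)\|_{V_{ij}(t)^{-1}},\qquad \beta=2+\sigma\sqrt{(d+1)\log(1+T)+2\log(NKT)} .$$
Widths are nonincreasing in $t$. An agent is *resolved* if its $K$ intervals for the current round are pairwise disjoint.

Given rankings $P$ of the other agents, let $m^{ij}(P)$ be the DA outcome when $i$ ranks $j$ first and the remaining arms by index. The *menu* of $i$ is $M_i(P)=\{j:m^{ij}(P)(i)=j\}$.

To *prune* a set of arms for agent $i$ and round $s$, delete every arm whose current interval lies strictly below that of another arm in the set. The *label* is the survivor of largest width $w$. If several arms survive, the *level* is the power of two $\varepsilon$ with $\varepsilon<w\le2\varepsilon$.

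A *ticket* records a round $s$, an owner $i$, the other agents' rankings $P$, and a set of surviving arms. Its *state* is its label and level $(j,\varepsilon)$.

### 4.2. The Four Steps

In round $t$, perform the first step that applies.

**Learning Step.** Among the current intervals that meet another interval of the same agent, take the widest, say that of $(i,j)$. If its width exceeds $\varepsilon_0$, or if at least two agents are unresolved, play any full matching containing $(i,j)$.

Otherwise, let $O_t$ be the set of agents $i$ such that all other agents are resolved. For each $i\in O_t$, read $P_{-i}(t)$ from the intervals and prune $M_i(P_{-i}(t))$. Call the label $j_i$.

**Borrowing Step.** If several arms survive for some $i$, then $i$ is the only unresolved agent. Open a ticket and play $m^{ij_i}(P_{-i}(t))$.

**Repayment Step.** Put $w_t^*=\max_{i\in O_t}w_{ij_i}(t|t)$. An open ticket $(s,i,P)$ in state $(j,\varepsilon)$ is *due* if
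$$i\in O_t,\quad P=P_{-i}(t),\quad j=j_i,\quad w_{ij}(s|t)\le\varepsilon,\quad \operatorname{dist}(s,t)\le r(\varepsilon).$$
If some due ticket has level at least $w_t^*$, take a due ticket of highest level. Prune its set again for round $s$, and update its state. Play $m^{ij'}(P)$, where $j'$ is the new label. Close the ticket if only one arm survives.

**Exploitation Step.** Run DA on the resolved rankings. The unresolved agent $i$, if there is one, ranks $j_i$ first.

**Remark 4.1 (Unknown Length).** The minimum spanning tree of the observed contexts determines their length within a factor of two. One may double a guess for $\ell$ and restart when it becomes too small. The restart times depend only on the contexts, and the proofs apply to any fixed run of at most $T$ rounds. This costs a logarithmic factor.

**Remark 4.2 (Computational Complexity).** Besides the regressions, a round needs $O(NK)$ runs of DA and one scan of the open tickets.

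## 5. Connection Between Repayment and Regret

### 5.1. Safe Matchings

Call $m$ *safe for round $t$* if every agent weakly prefers $m$ to $\bar m_t$ in that round. The next lemma is a form of the valid ranking lemma of Liu et al. (2020) and Li et al. (2022); see also Kojima and Manea (2010).

**Lemma 5.1.** *The arm $j=\bar m_t(i)$ is agent $i$'s favorite in $M_i(P_{-i}(t))$, and $m^{ij}(P_{-i}(t))$ is safe for $t$. Under acyclic priorities, the only safe full matching is $\bar m_t$.*

*Proof.* The matching $\bar m_t$ remains stable when $i$ ranks $j$ first. Agent-optimality of DA gives safety and $j\in M_i$. Strategy-proofness shows that no menu arm is better. The last claim is Ergin's efficiency theorem. These facts are stated in Appendix A. ∎

Let $\mathcal G$ be the event that all intervals contain their true scores. On $\mathcal G$, resolved rankings are correct, and pruning never deletes the best menu arm.

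### 5.2. Booked Matchings

Assign to each round a *booked matching* $b_t$. Outside repayment rounds, initially $b_t=m_t$. When round $t$ changes the label of ticket $(s,i,P)$ from $j$ to $j'$, set $b_t=m^{ij}(P)$ and reset $b_s=m^{ij'}(P)$.

Let $Y$ count the rounds whose final booking is unsafe. Let $n_\varepsilon$ count the times that a ticket enters a state of level $\varepsilon$.

**Lemma 5.2.** *Every agent $k$ satisfies*
$$R_k(T)\le4Y+2\sum_\varepsilon n_\varepsilon r(\varepsilon).\tag{1}$$
*Under acyclic priorities, (1) also holds for $|R_k(T)|$, and $\mathrm{AG}(T)\le2NY$.*

*Proof.* Write $U(m,t)=\mu_{k,m(k)}(t)$. Total booked utility minus total actual utility changes only at repayments. With $m=m^{ij}(P)$ and $m'=m^{ij'}(P)$, the change is
$$[U(m,t)-U(m,s)]-[U(m',t)-U(m',s)],$$
whose absolute value is at most $2r(\varepsilon)$. An unsafe booking differs from the benchmark by at most $4$ in utility. Finally, the booked and played matchings form the same multiset. The acyclic claims now follow from Lemma 5.1. ∎

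On $\mathcal G$, an unsafe final booking belongs to a learning round or to a ticket that is still open with a wrong label.

## 6. Regret Optimality of Repayment Matching

### 6.1. Regularity Conditions

**Assumption 6.1 (Subgaussian Noise).** Each noise variable is centered and $\sigma$-subgaussian given the intercepts, the past and the current matching.

**Assumption 6.2 (Random Intercepts).** The priorities, the $\theta_i$ and all contexts are fixed first. The $\alpha_{ij}$ are then drawn once, independently, from densities bounded by $L$.

The algorithm knows neither these densities nor $L$. Exact ties have probability zero. Expectations include the intercepts unless stated otherwise.

### 6.2. Regret Upper Bound

**Theorem 6.1.** *Let $\varepsilon_0=T^{-1/4}$. For all priorities, the following hold.*

*(a) If the contexts have length at most $\ell$ and $r(\varepsilon)=\varepsilon^{-1}\sqrt{\ell/T}$, then*
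$$\mathbb E\,G(T)=\tilde O\big(\min\{\sqrt{\ell T},\,T^{2/3}\}\big).$$

*(b) For every context sequence, the constant radius $r=T^{-1/(3Kd+6)}$ gives*
$$\mathbb E\,G(T)=\tilde O\big((K!)^{N/2}\,5^{Kd/2}\,T^{\frac23-\frac1{3Kd+6}}\big).$$

*(c) Fix intercepts for which each agent's scores always differ pairwise by at least $\Delta\in(0,1]$. Then $\mathbb E\,G(T)=\tilde O(\Delta^{-2})$ for any radius function.*

*Under acyclic priorities, these bounds also hold for the social welfare gap, $G_2$ and $\mathrm{AG}$.*

**Proof Outline.** The radius in (a) makes the last term of (1) of order $\sqrt{\ell T}$. It remains to count tickets that end with a wrong label $j$ at level $\varepsilon$. The features of such a ticket are poorly covered by the rounds in which $j$ is clearly best. If $\alpha_{ij}$ were larger by $12\varepsilon$, the ticket's own round would be one of those clear rounds. As $\alpha_{ij}$ sweeps the real line, uncovered features can therefore appear only a limited number of times. Appendix B gives the proof.

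### 6.3. Matching Stability

**Theorem 6.2.** *For any radius function, the expected number of rounds with $m_t\ne\bar m_t$ is $\tilde O(\varepsilon_0^{-2}+\varepsilon_0T+T^{2/3})$. Under acyclic priorities with $\varepsilon_0=T^{-1/4}$, it is $\tilde O(T^{2/3})$.*

### 6.4. Regret Lower Bound

The lower bounds use standard Gaussian noise and hold for all large $T$. They apply even to policies that know $\theta$, the intercept distributions and all future contexts.

**Theorem 6.3.** *(a) There is a market with $N=3$, $K=4$, $d=1$, constant $L$, a common priority order, and one profile moving at constant speed along a segment, in which every policy satisfies*
$$\mathbb E\,G(T)\ge c\sqrt T\qquad\text{and}\qquad\mathbb E\max_{\tau\le T}G(\tau)\ge c\,T^{2/3}$$
*for an absolute constant $c>0$.*

*(b) For each $\eta\in(0,1/2)$ there are constants $N,K,d,L$ and $c>0$ with the following property. For every $\ell\ge1$, some market with a common priority order and length at most $\ell$ forces*
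$$\mathbb E\,G(T)\ge c\,\min\{\ell,T^{1/3}\}^{1/2-\eta}\sqrt T .$$

Theorems 6.1(b) and 6.3(b) give the following.

**Corollary 6.1.** *For fixed $N,K,d,L$, the minimax value of $\mathbb E\,G(T)$ over all context sequences is $O(T^\gamma)$ for some $\gamma<2/3$. No single $\gamma<2/3$ works for all $N,K,d,L$.*

### 6.5. A Dichotomy for Two-Sided Regret

**Theorem 6.4.** *Fix the priorities, the arm utilities $v$, and $d,\ell\ge1$. Let $\sigma=1$, and let $L$ be a constant sufficiently large in terms of $v$. Over markets of length at most $\ell$, the minimax value of $\mathbb E\,G_2(T)$ is*
$$\begin{cases}\tilde\Theta(\sqrt T)&\text{if the priorities are acyclic,}\\ \tilde\Theta(T^{2/3})&\text{otherwise.}\end{cases}$$
*The same dichotomy holds for $\mathbb E\,\mathrm{AG}(T)$ over all context sequences. Constants here may depend on all fixed quantities.*

**Remark 6.1 (Scope).** Repayment rounds may be knowingly unstable, and the polynomial factors are not optimized. We do not determine the exact exponent in Corollary 6.1, or the optimal social welfare gap under cyclic priorities.

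# Appendix

Appendix A states the cited results. Appendix B proves the upper bounds, Appendix C the lower bounds, and Appendix D the dichotomy.

## A. Miscellaneous Lemmas

**Deferred acceptance.** For strict complete rankings, the following hold.

- DA returns a stable matching that every agent weakly prefers to every other stable matching (Gale and Shapley 1962).
- No agent obtains a better arm by changing its own ranking (Dubins and Freedman 1981, Roth 1982).
- Under acyclic priorities, the DA outcome is Pareto efficient for the agents (Ergin 2002, Theorem 1).

**Ridge regression** (Abbasi-Yadkori et al. 2011, Theorem 2 and Lemma 11). Consider predictable features, $\sigma$-subgaussian noise and penalty $\lambda$. With probability at least $1-\delta$, at all times,
$$\|\hat\vartheta-\vartheta\|_V\le\sigma\sqrt{\log(\det V/\det\lambda I)+2\log(1/\delta)}+\sqrt\lambda\,\|\vartheta\|_2 .$$
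If every feature has $\|\phi\|_2^2\le\lambda$, then the sum of $\|\phi\|_{V^{-1}}^2$ over the samples, each evaluated before its update, is at most $2\log(\det V_{\rm final}/\det\lambda I)$.

Here $\lambda=2$, $1\le\|\phi\|_2^2\le2$ and $\|\vartheta\|_2\le\sqrt2$. Hence $\mathbb P(\mathcal G^c\mid\alpha)\le1/T$, so $\mathcal G^c$ contributes $O(N+K)$ to every bound. Also,
$$\sum_{t,i}w_{i,m_t(i)}(t|t)^2\le Q:=2NK\beta^2(d+1)\log(1+T).\tag{2}$$
All widths exceed $T^{-1/2}$, so ticket levels lie in $[1/(2\sqrt T),\varepsilon_0)$. There are at most $\Lambda=\log_2(2T)$ levels. Put
$$W=(1+K\Lambda)Q,\qquad D=(d+1)\log_2\!\big(1+8T^2\beta^2(d+1)\big).$$

## B. Proofs of Theorems 6.1 and 6.2

### B.1. A Budget for All Rounds

Give round $t$ a *cost* $c_t$, equal to:

- the width of the selected pair, in a learning or borrowing round;
- the ticket's old level, in a repayment round;
- $w_t^*$, in an exploitation round.

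In the last two cases, the selection rule ensures that
$$c_t\ge w_t^*\quad\text{and}\quad c_t\ge\text{the level of every due ticket.}\tag{3}$$
When $M=M_i(P_{-i}(t))$ contains $j$ and another arm, define
$$\delta_{ij}(t)=\mu_{ij}(t)-\max_{k\in M\setminus\{j\}}\mu_{ik}(t).$$
The menu and the difference $\delta_{ij}(t)-\alpha_{ij}$ do not depend on $\alpha_{ij}$.

**Lemma B.1.** *On $\mathcal G$, $n_\varepsilon\le KQ/\varepsilon^2$ and $\sum_tc_t^2\le W$. Moreover, $\mathbb E[n_\varepsilon\mathbf 1_{\mathcal G}]\le16NKL\varepsilon T$.*

*Proof.* A ticket's set and widths only shrink. So a ticket that reaches level $\varepsilon$ was opened with width above $\varepsilon$. By (2), there are at most $Q/\varepsilon^2$ such tickets. A ticket leaves state $(j,\varepsilon)$ only when the width of $j$ is at most $\varepsilon$, so it never returns. This proves the first bound.

Repayments therefore contribute at most $KQ$ per level to $\sum c_t^2$. Every other cost is the width of a played pair, so (2) gives the second bound.

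Suppose that ticket $s$ enters state $(j,\varepsilon)$. Its surviving intervals meet pairwise, have widths at most $2\varepsilon$, and include that of the best menu arm. Hence
$$|\delta_{ij}(s)|\le8\varepsilon.\tag{4}$$
This has probability at most $16L\varepsilon$. Sum over $s,i,j$. ∎

Since $\min(a/\varepsilon^2,b\varepsilon)\le a^{1/3}b^{2/3}$, it follows that
$$\textstyle\sum_\varepsilon\mathbb E[n_\varepsilon\mathbf 1_{\mathcal G}]=\tilde O(T^{2/3}).\tag{5}$$

### B.2. Sweeping the Intercept

Fix an arm $j$, a level $\varepsilon$, a set $S\subseteq[T]$ and numbers $(\zeta_t)_{t\in S}$. Write $\phi_t=\phi_j(t)$ and
$$\mathrm{Near}(u)=\{t\in S:-8\varepsilon\le u+\zeta_t<0\},\qquad \mathrm{Clear}(u)=\{t\in S:u+\zeta_t\ge4\varepsilon\}.$$
Call $X\subseteq\mathrm{Near}(u)$ *hidden at $u$* if $|X|\le W/\varepsilon^2$ and there is a matrix $H\succeq0$ with $\operatorname{tr}H\le\beta^2(d+1)/2$ such that $q(t)=\phi_t^\top H\phi_t$ satisfies
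$$q(s)>\varepsilon^2\ \ (s\in X),\qquad\sum_{t\in\mathrm{Clear}(u)}\min\{q(t),\varepsilon^2\}\le W.\tag{6}$$
Let $\chi(u)$ be the largest size of a hidden set. This is a deterministic step function.

**Lemma B.2.** $\int_{\mathbb R}\chi(u)\,du\le\min\{8\varepsilon|S|,\ 60DW/\varepsilon\}$.

*Proof.* The first bound follows from $\chi(u)\le|\mathrm{Near}(u)|$.

For the second, fix $u_0$ and put $u_n=u_0+12\varepsilon n$ for $n\in\mathbb Z$. Choose a largest hidden set $X_n$ at $u_n$, with witness $H_n,q_n$. These sets are disjoint, and $X_{n'}\subseteq\mathrm{Clear}(u_n)$ whenever $n'<n$.

Place their elements, in increasing order of $n$, into $\lfloor4W/\varepsilon^2\rfloor+1\le5W/\varepsilon^2$ buckets. When $s\in X_n$ is reached, the elements already placed satisfy
$$\sum\min\{q_n(t),\varepsilon^2\}\le W+\varepsilon^2|X_n|\le2W.$$
Some bucket has a sum below $\varepsilon^2/2$. No term in that bucket is truncated, so $\sum q_n(t)<\varepsilon^2/2$ there. Place $s$ in it.

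Let $\Sigma=\lambda I+\sum\phi_t\phi_t^\top$, summed over that bucket before the insertion, with $\lambda=1/(4T\beta^2(d+1))$. Then $\lambda\operatorname{tr}H_n\le1/(8T)\le\varepsilon^2/2$, so $\operatorname{tr}(H_n\Sigma)<\varepsilon^2$. Since
$$\varepsilon^2<q_n(s)\le\operatorname{tr}(H_n\Sigma)\;\phi_s^\top\Sigma^{-1}\phi_s ,$$
the insertion more than doubles $\det\Sigma$. This determinant can grow by a total factor of at most $(1+2T/\lambda)^{d+1}=2^D$.

Each bucket thus holds at most $D$ elements, and $\sum_n\chi(u_n)\le5DW/\varepsilon^2$. Integrate over $u_0\in[0,12\varepsilon)$. ∎

### B.3. Unpaid Tickets

An agent has a *near tie* in a round if two of its scores differ by at most $4\varepsilon_0$. This has probability at most $4K^2L\varepsilon_0$, independently across agents.

An *$(i,\varepsilon)$-piece* is a set of rounds of diameter at most $r(\varepsilon)$ on which $P_{-i}$ is constant and no agent other than $i$ has a near tie.

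**Lemma B.3.** *Fix $i,j,\varepsilon$ and all intercepts except $u=\alpha_{ij}$. Let $S$ be a fixed $(i,\varepsilon)$-piece. Let $X$ consist of the rounds $s\in S$ with $\bar m_s(i)\ne j$ whose ticket is owned by $i$ and ends open in state $(j,\varepsilon)$. Then*
$$\mathbb E\big[|X|\mathbf 1_{\mathcal G}\big]\le L\min\{8\varepsilon|S|,\ 60DW/\varepsilon\}.$$

*Proof.* We may assume that the menu contains $j$ and another arm. Put $\zeta_t=\delta_{ij}(t)-u$. By Lemma B.2, it suffices to show that $X$ is hidden at $u$ on $\mathcal G$. We have $X\subseteq\mathrm{Near}(u)$ by (4), and $|X|\le Q/\varepsilon^2$ by the proof of Lemma B.1.

Call $t\in\mathrm{Clear}(u)$ *quiet* if $c_t<\varepsilon$. In a quiet round, no overlapping interval has width above $\varepsilon_0$, since otherwise $c_t>\varepsilon_0>\varepsilon$. The other agents have no near tie, so they are resolved. Hence $t$ is not a learning round, and $i\in O_t$.

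Nor is $t$ a borrowing round. Otherwise $j$ and another menu arm would survive with widths at most $c_t$, giving $\delta_{ij}(t)\le4c_t<4\varepsilon$. Thus $t$ is a repayment or exploitation round with $j_i=j$. By (3), $w_{ij}(t|t)\le c_t$, and no ticket of level $\varepsilon$ is due.

Let $\tau$ be the last quiet round, or $\tau=1$ if there is none. Take $H=\beta^2V_{ij}(\tau)^{-1}$. It satisfies the trace bound, and $q(t)=w_{ij}(t|\tau)^2$.

Every quiet $t$ has $t\le\tau$, so $q(t)\le c_t^2$. Every other clear $t$ has $\varepsilon^2\le c_t^2$. Lemma B.1 now gives the second part of (6).

Finally, let $s\in X$ enter its last state in round $t_s$, so that $w_{ij}(s|t_s)>\varepsilon$. If $t_s\ge\tau$, monotonicity gives $q(s)>\varepsilon^2$. If $t_s<\tau$, then at the quiet round $\tau$ the ticket meets every condition for being due except possibly the width condition. It is not due, so again $q(s)>\varepsilon^2$. ∎

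### B.4. Completing the Proofs

Consider the rounds in which no agent other than $i$ has a near tie. Suppose that, for each $i$, they can be partitioned into $(i,\varepsilon)$-pieces without using the intercepts of $i$, with at most $J_\varepsilon$ pieces in expectation. We claim that
$$\mathbb E[Y\mathbf 1_{\mathcal G}]\le\frac Q{\varepsilon_0^2}+8N^2K^4L^2\varepsilon_0^2T+NKL\sum_\varepsilon\min\Big\{8\varepsilon T,\frac{60DWJ_\varepsilon}\varepsilon\Big\}.\tag{7}$$
The first term counts learning rounds of cost above $\varepsilon_0$. The second counts rounds in which two agents have near ties. These include all other learning rounds. They also include all tickets outside the pieces, because a ticket's owner has a near tie. The third term follows from Lemma B.3 and concavity of the minimum.

For $\varepsilon_0=T^{-1/4}$, the first two terms are $\tilde O(\sqrt T)$.

**Theorem 6.1(a).** Order the rounds as in Definition 2.1. Cut this list by cumulative length into at most $1+\ell/r(\varepsilon)$ segments of diameter at most $r(\varepsilon)$. Cut again wherever $P_{-i}$ changes, and delete the rounds in which another agent has a near tie.

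A given pairwise comparison differs between $s$ and $t$ with probability at most $2L\operatorname{dist}(s,t)$. So we may take
$$J_\varepsilon=1+NK^2L\ell+\varepsilon\sqrt{\ell T}.$$
Each minimum in (7) is then at most
$$\sqrt{480DW(1+NK^2L\ell)T}+60DW\sqrt{\ell T}.$$
By Lemma B.1, $\sum_\varepsilon\mathbb E[n_\varepsilon\mathbf 1_{\mathcal G}]\,r(\varepsilon)\le16NKL\Lambda\sqrt{\ell T}$. Lemma 5.2 gives $\tilde O(\sqrt{\ell T})$.

For the other bound, exploitation rounds play safe matchings. There are $\tilde O(\sqrt T)$ learning rounds in expectation, and at most $2\sum n_\varepsilon$ borrowing and repayment rounds. By (5), the played matching is unsafe in $\tilde O(T^{2/3})$ rounds in expectation, for any radius function.

**Theorem 6.1(b).** A product of $K$ unit balls can be partitioned into at most $(5/r)^{Kd}$ sets of diameter at most $r$. Refining by $P_{-i}$ gives $J_\varepsilon=J:=(K!)^N(5/r)^{Kd}$. Equations (1), (5) and (7) yield $\tilde O(\sqrt{JT}+rT^{2/3})$. Substitute the value of $r$.

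**Theorem 6.1(c).** On $\mathcal G$, every learning round has $c_t\ge\Delta/4$, so there are at most $16Q/\Delta^2$ of them. By (4), only levels $\varepsilon\ge\Delta/8$ occur. Hence $\sum n_\varepsilon=O(KQ/\Delta^2)$, and all remaining rounds are safe.

The acyclic claims follow from the same estimates and Lemmas 5.1 and 5.2. ∎

**Theorem 6.2.** On $\mathcal G$, $m_t\ne\bar m_t$ requires a repayment, a learning round of cost above $\varepsilon_0$, or a near tie. Their expected numbers are at most $\tilde O(T^{2/3})$, $Q/\varepsilon_0^2$ and $4NK^2L\varepsilon_0T$. Under acyclic priorities, use the count of unsafe played matchings above. ∎

## C. Proof of Theorem 6.3

### C.1. Switch Markets

All our instances have a *probe* pair $(p,a)$ and a fallback arm $a'$, with
$$\mu_{pa}(t)=\alpha_{pa}+\kappa t/T,\qquad\mu_{pa'}(t)=\alpha_{pa'},\qquad\kappa\le1/400 .$$
The intercept $\alpha_{pa}$ is uniform within $2\kappa$ of its nominal value. Every other intercept is uniform within $\kappa$ of its nominal value, so $L=1/(2\kappa)$. Both displayed intercepts have nominal value $1/2$. Pairs not mentioned in a construction have nominal value zero and are called *bad*.

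Condition on all intercepts except $\alpha_{pa}$. The crossing time $\xi=T(\alpha_{pa'}-\alpha_{pa})/\kappa$ then has density $1/(4T)$ on $[0,T]$. In each instance, the benchmark is a matching $m^-$ before $\xi$ and a matching $m^+$ after $\xi$. The probe is not in $m^-$. Define
$$e_t=\mathbf 1\{m_t=m^+\}-\mathbf 1\{t>\xi\},\qquad E(\tau)=\sum_{t\le\tau}e_t,$$
$$F(\tau)=\#\{t\le\tau:m_t\notin\{m^-,m^+\}\},\qquad Z(\tau)=|E(\tau)|+F(\tau).$$

**Lemma C.1.** *For large $T$ and any policy, each of the following events has probability at least $1/32$.*

1. *$\max_\tau Z(\tau)\ge\lfloor T^{2/3}/2\rfloor$.*
2. *For a given integer $M\le T^{1/3}$ and $\tau_k=\lfloor kT/M\rfloor$: some $k\in[M]$ has $\xi\in[\tau_{k-1},\tau_k)$ and $Z(\tau_k)\ge\lfloor\sqrt{MT}/8\rfloor$.*
3. *Provided the probe is also absent from $m^+$: $Z(T)\ge\lfloor T^{2/3}\rfloor$.*

*Proof.* Take positive integers with $h^2n\le T^2$, and crossing times $0\le\xi<\xi+2h\le\tau\le T$. For each crossing time, call *success* the event that $|E(\tau)|<h$ and the probe is played at most $n$ times by $\tau$.

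After subtracting $\kappa t/T$, the probe's responses form an i.i.d. $\mathcal N(\alpha_{pa},1)$ sequence. Each success event is determined by its first $n$ entries and by randomness independent of $\alpha_{pa}$. The two events are disjoint, because the benchmark counts differ by $2h$. By Pinsker's inequality, the two laws of these entries have total variation distance at most $\kappa h\sqrt n/T\le1/2$. So the two failure probabilities sum to at least $1/2$.

In each case, let $h$ be the stated threshold. The probe is played at most $\tau-\lfloor\xi\rfloor+Z(\tau)$ times by $\tau$, and at most $Z(\tau)$ times in case 3. Thus $Z(\tau)<h$ implies success under the following choices:

1. $\tau=\lceil\xi+2h\rceil$ and $n=3h$;
2. $\tau=\tau_k$ and $n=\lfloor3T/M\rfloor$, when both crossings lie in $[\tau_{k-1},\tau_k)$;
3. $\tau=T$ and $n=h$.

Each choice satisfies $h^2n\le T^2$. The eligible values of $\xi$ have measure at least $T/2$; in case 2 this follows from $h\le T/(8M)$. The conditional probability of the stated event therefore integrates to at least $T/8$ over $[0,T]$. Multiply by the density $1/(4T)$. ∎

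### C.2. The Chain Market

Fix an integer $\nu\ge0$. Put $g=1/(40(\nu+1))$ and $\kappa=g/(20(\nu+1))$. Besides $p$, for each sign $s\in\{+,-\}$ there are agents $p^s_0,\dots,p^s_\nu$ and arms $a^s_0,\dots,a^s_{\nu+1}$. All arms use one priority order, with $p$ first and the others by increasing subscript.

The probe arm is $a_0^+$ and the fallback is $a_0^-$. Agent $p^s_r$ has nominal intercept $1/2+g$ for $a^s_r$ and $1/2$ for $a^s_{r+1}$.

Let $\mathbf e_0,\dots,\mathbf e_\nu$ be the standard basis of $\mathbb R^{\nu+1}$. Agent $p$ has parameter $\mathbf e_0$, and $a_0^+$ has context $\kappa(t/T)\mathbf e_0$. For $1\le r\le\nu$, agent $p_r^s$ has parameter $\mathbf e_r$, and $a_r^s$ has context $z_r(t)\mathbf e_r$ with $|z_r(t)|\le g/4$. All other parameters and contexts are zero. Put $z_0=0$.

In the benchmark $m^s$, agent $p$ takes $a_0^s$ and displaces each $p_r^s$ to $a^s_{r+1}$. The other chain keeps its first choices. Displacement costs $p_r^s$ an amount
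$$\gamma_r^s+z_r(t)\in[g/2,\,3g/2],\qquad|\gamma^s_r-g|\le2\kappa,$$
where $\gamma_r^s$ is the difference of its two intercepts. A bad pair, or being unmatched, costs an agent at least $0.48$.

Give every agent weight one except $p_0^+$, whose weight $\omega$ solves
$$\omega\gamma_0^++\sum_{r\ge1}\gamma_r^+=\sum_{r\ge0}\gamma_r^- .$$
Then $|\omega-1|\le4\kappa(\nu+1)/(0.9g)<1/2$. Relative to first choices, the chains have the same weighted loss under $m^+$ and $m^-$, and it is below $0.04$. Agent $p$ never has negative regret in a round. So the weighted regret of a round is:

- at least $0$ if $m_t\in\{m^-,m^+\}$;
- at least $0.24-0.04$ if $m_t$ has a bad pair or an unmatched agent;
- at least $g/4$ otherwise, since one whole chain and a member of the other are displaced.

It follows that $F(\tau)\le8G(\tau)/g$ and $\sum_i|R_i(\tau)|\le5G(\tau)$. The regret of $p_r^+$ is within $2F(\tau)$ of $\sum_{t\le\tau}e_t(\gamma_r^++z_r(t))$. Applying this first with $r=0$ and then with $r\ge1$ gives
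$$Z(\tau)\le C\,G(\tau),\qquad\Big|\sum_{t\le\tau}e_tz_r(t)\Big|\le C\,G(\tau),\tag{8}$$
where $C$ depends only on $\nu$.

Part (a) follows by taking $\nu=0$ and using cases 1 and 2 of Lemma C.1, with $M=1$.

### C.3. Preventing Late Repayment

**Lemma C.2.** *Let $M=B^b$ for integers $B\ge2$ and $b\ge0$. There are points $\psi(1),\dots,\psi(M)\in[-1,1]^{B+1}$ and affine functions $f_k$, with all coefficients in $[-1,1]$, such that $f_k(\psi(k))=0$ and*
$$\operatorname{sgn}(l-k)\,f_k(\psi(l))\ge100^{-b}/2\qquad(l\ne k).$$

*Proof.* Identify $[M]$ with strings $l=(l_1,\dots,l_b)\in[B]^b$ in lexicographic order. With $\rho=1/10$, put
$$y(l)=\sum_{n<m}\rho^{n+m}\operatorname{sgn}(l_m-l_n),\qquad\psi(l)=\Big(\sum_m\rho^m\mathbf e_{l_m},\ y(l)\Big),$$
$$f_k(\psi(l))=\sum_{n,m}\rho^{n+m}\operatorname{sgn}(l_m-k_n)-y(l)+y(k).$$
This is affine in $\psi(l)$, with coefficients in $[-1,1]$. Collect terms by $(n,m)$. The multiplier of $\rho^{n+m}$ is
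$$\begin{cases}\operatorname{sgn}(l_m-k_n)-\operatorname{sgn}(l_m-l_n)&n<m,\\ \operatorname{sgn}(l_n-k_n)&n=m,\\ \operatorname{sgn}(l_m-k_n)-\operatorname{sgn}(k_m-k_n)&n>m.\end{cases}$$
All multipliers vanish if $l=k$. If the strings first differ at position $n_0$, those with $\min(n,m)<n_0$ vanish. The term $(n_0,n_0)$ equals $\rho^{2n_0}\operatorname{sgn}(l-k)$. The remaining terms have total absolute value at most $2\rho^{2n_0}((1-\rho)^{-2}-1)<\rho^{2n_0}/2$. ∎

To prove part (b), choose $B\ge100^{1/\eta}$ and $\nu=B+1$. Let $M=B^b$ be the largest power of $B$ not exceeding $\min\{\ell,T^{1/3}\}$. During phase $l$, meaning $\tau_{l-1}<t\le\tau_l$, set $(z_1,\dots,z_\nu)=(g/4)\psi(l)$. The contexts have length at most $\kappa+(M-1)g/2\le\ell$.

Suppose $\xi\in[\tau_{k-1},\tau_k)$, and let $E_l$ be the sum of $e_t$ over phase $l$. Then $E_l\ge0$ for $l<k$, and $E_l\le0$ for $l>k$. All products $E_lf_k(\psi(l))$ are therefore nonpositive. By Lemma C.2 and (8),
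$$\frac{100^{-b}}2\sum_{l\ne k}|E_l|\le\Big|\sum_lE_lf_k(\psi(l))\Big|\le C'G(T).$$
Since $100^b\le M^\eta$,
$$Z(\tau_k)\le Z(T)+\sum_{l>k}|E_l|\le C''M^\eta G(T),$$
with constants depending only on $\eta$. Case 2 of Lemma C.1 gives $\mathbb E\,G(T)\ge cM^{1/2-\eta}\sqrt T$. Finally, $M\ge\min\{\ell,T^{1/3}\}/B$. ∎

## D. Proof of Theorem 6.4

**Upper bounds.** Under acyclic priorities, Theorem 6.1(a) bounds $G_2$. For $\mathrm{AG}$ with arbitrary contexts, take $r=\infty$ and $\varepsilon_0=T^{-1/4}$. Then $J_\varepsilon=(K!)^N$ is valid in (7), and $\mathrm{AG}\le2NY$ gives the rate $\sqrt T$ up to logarithms. For any priorities, Theorem 6.2 with $\varepsilon_0=T^{-1/3}$ bounds both criteria by $\tilde O(T^{2/3})$.

**Lower bounds.** We use two switch markets. In both, only agent $p$ has a nonzero parameter, and only arm $a$ has a nonzero context. Each agent not named below has a private arm of nominal value $1/2$, which is possible because $K\ge N$.

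*Market I (any priorities).* Choose arms $a,b$ and agents $p>_aq$. The probe is $(p,a)$, with fallback $b$. Agent $q$ has nominal values $1/2+g$ for $a$ and $1/2$ for $b$. Omitting private pairs,
$$m^-=\{(p,b),(q,a)\},\qquad m^+=\{(p,a),(q,b)\}.$$

*Market II (a cycle $q'>_ap>_aq>_bq'$).* The probe is $(p,a)$, with a third arm $a'$ as fallback. Agent $q$ is as before. Agent $q'$ has nominal values $1/2+g$ for $b$ and $1/2$ for $a$. After the crossing, $p$ displaces $q$ at $a$, then $q$ displaces $q'$ at $b$, and then $q'$ displaces $p$ at $a$. Hence
$$m^-=\{(p,a'),(q,a),(q',b)\},\qquad m^+=\{(p,a'),(q,b),(q',a)\}.$$
The probe is in neither matching.

In both markets, arm $a$ prefers $m^+$ by some amount $\Delta_v\in(0,1]$. Take $g=\Delta_v/20$ and $\kappa=g/20$. The agents other than $p$ together prefer $m^-$ by an amount $\Gamma\in[0.9g,2.2g]$. Consider
$$\sum_iR_i(T)+\frac\Gamma{\Delta_v}R'_a(T)\le G_2(T).$$
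A round with $m_t\in\{m^-,m^+\}$ contributes exactly the regret of $p$ to the left side, and this is nonnegative. Every other matching has a bad pair or an unmatched agent, who loses at least $0.48$. The weighted gains of everyone else total at most $2.2g+4\kappa+\Gamma/\Delta_v\le0.23$. Therefore $F(T)\le4G_2(T)$.

Next, $R_q(T)=\gamma E(T)+O(F(T))$ for some $\gamma\ge0.9g$, while $R'_a(T)=-\Delta_vE(T)+O(F(T))$. Whatever the sign of $E(T)$, one of these gives $Z(T)\le C\,G_2(T)$, with $C$ depending only on $v$.

For the allocation gap, the benchmark matches every agent and uses no bad pair, so $F(T)\le2\,\mathrm{AG}(T)$. Counting the pair $(q,b)$ gives $|E(T)|\le\mathrm{AG}(T)+F(T)$. Thus $Z(T)\le5\,\mathrm{AG}(T)$.

In Market I, case 2 of Lemma C.1 with $M=1$ gives $\Omega(\sqrt T)$ for both criteria. In Market II, case 3 gives $\Omega(T^{2/3})$. ∎
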